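\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\VV}{\mathcal V}
\newcommand{\SE}{\operatorname{SE}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\Or}{\operatorname{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Optimal Motions over Long Distances in the Sub-Riemannian Problem on the Groups $\SE(3)$ and $\SE(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study shortest motions of a frame in $\R^n$ that moves along one of its axes and turns without spinning about this axis. For all $n\ge2$ and all left-invariant metrics on this distribution, we find every infinitely long minimizer in elementary functions, and we compute the distance between frames at Euclidean distance $r$ up to an error $O(1/r)$. For the axially symmetric metric on $\SE(3)$ we find the limit of the cut locus as $r\to\infty$. It is given by Alhazen's problem of reflection in a circular mirror, and it has a part of codimension one that does not come from the rotational, reflectional and time-reversal symmetries.
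\end{abstract}

\section{Introduction}\label{s1}

This paper concerns a rigid body that can advance or reverse along one of its axes and can turn this axis in any direction, but can neither slide sideways nor spin about it. In $\R^3$ its shortest motions solve the sub-Riemannian (SR) problem on $\SE(3)$ studied in~\cite{DGDM,MP}. They are used to track fibres and vessels in three-dimensional images and to plan the motion of vehicles. For these purposes one must know which geodesics are optimal. We study this question for distant endpoints.

Let $n\ge 2$ and $k=n-1$. Write an element of $\SE(n)$ as $g=(x,R)$ with $R=(F,\nu)$. The last column $\nu$ is the \emph{heading}, and the $n\times k$ matrix $F$ is the normal frame. The problem is
\begin{equation}\label{sys}
\dot x=u\nu,\qquad \dot\nu=F\omega,\qquad \dot F=-\nu\omega^T,\qquad
\int\sqrt{u^2+|A\omega|^2}\dd t\to\min,
\end{equation}
with fixed endpoints and controls $(u,\omega)\in\R\times\R^k$. Here $A$ is a symmetric positive definite matrix, and $a=\|A\|$ is its operator norm. Any inner product on the controls has the form $\xi^2(u+b\cdot\omega)^2+|A\omega|^2$, and the substitution $x\mapsto\xi(x-Fb)$ reduces it to~\eqref{sys}. So~\eqref{sys} covers all left-invariant metrics on this distribution.

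The distribution has step two. Hence the SR distance $d$ is continuous, minimizers exist, and all minimizers are normal and analytic~\cite{ABB}. We parameterize them by arclength. A \emph{ray}, respectively a \emph{metric line}, is a trajectory on $[0,\infty)$, respectively on $\R$, all of whose arcs are minimizers. The \emph{cut locus} $\Cut$ consists of the endpoints of those minimizers from the identity that cannot be prolonged as minimizers.

For $n=2$ the optimal synthesis was obtained by Moiseev and Sachkov~\cite{MS,S} from the discrete symmetries of the problem. The metric lines project to straight lines and tractrices; see also~\cite{ABLMS}. Wang, Ku and Bravo-Doddoli~\cite{WKB} derived this classification from calibrations and proposed to extend it to $\SE(3)$ and $\SE(n)$. If the frame $F$ is forgotten, one gets a problem on $\R^n\times S^{n-1}$. Bor, Jackman and Tabachnikov~\cite{BJT} described its geodesics and showed that its metric lines are planar.

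For $n=3$ and $A=I$, Duits, Ghosh, Dela Haije and Mashtakov~\cite{DGDM} proved Liouville integrability. In their notation $u=u_3$ and $\omega=(u_5,-u_4)$. Put $p=R(u_1,u_2,u_3)^T$ and $c=u_6$. The Hamiltonian system then says that $p$ and $c$ are constant and
\begin{equation}\label{geo}
u=p\cdot\nu,\qquad \ddot\nu=c\,\nu\times\dot\nu-up+\mu\nu,\qquad \mu=u^2-|\dot\nu|^2 .
\end{equation}
Mashtakov and Popov~\cite{MP} found the extremal controls for $c=0$. These are elliptic functions, except in two cases where they are elementary.

The two elementary cases are our starting point. In Section~\ref{s2} we include them in a family of metric lines defined by a linear feedback, for all $n$ and $A$. In Section~\ref{s3} we use this family to compute the distance up to $O(1/r)$. In Section~\ref{s4} we deduce that there are no other rays or metric lines, which answers the question on metric lines in~\cite{WKB}. Sections~\ref{s5} and~\ref{s6} treat $n=3$, $A=I$, with no restriction on $u_6$, and determine the limit of the cut locus at infinity. We do not determine the cut locus at a given finite distance. The theorems are collected in Section~\ref{s7}.

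\begin{rem}
Some of the tools are borrowed. Calibrations were used for $n=2$ in~\cite{WKB}. Explicit gradient flows of linear functions on compact matrix groups appear in~\cite{DV}. Formula~\eqref{Z} below has the form of the matrix formulas for multisolitons~\cite{AM}. An expansion of the cost into a straight part and two boundary layers was obtained for planar elasticae in~\cite{Mi}. The description of Alhazen's problem by an inscribed ellipse is classical; see~\cite{FHMV}, where the case of two points of equal modulus is also solved.
\end{rem}

\section{Expression for a family of metric lines}\label{s2}

Consider the square matrix $Y(g)=(-FA,\,x)$ and the vector $v=(A\omega,u)\in\R^n$. By~\eqref{sys}, $\dot Y=\nu v^T$, and $|v|$ is the SR speed. For $U\in\Or(n)$ put $f_U=\tr(U^TY)$. Along any trajectory of unit speed,
\begin{equation}\label{cal}
1-\dot f_U=1-v\cdot U^T\nu=\tfrac12|v-U^T\nu|^2 .
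\end{equation}
Thus $f_U$ is $1$-Lipschitz, and it grows at unit rate along the trajectories of the feedback $v=U^T\nu$. These trajectories are analytic and are defined on $\R$. \emph{Hence they are metric lines.} If $U=(V,e)$, where $e$ is the last column, the feedback reads
\begin{equation}\label{fb}
u=e\cdot\nu,\qquad A\omega=m,\qquad\text{where } m=V^T\nu .
\end{equation}

For a unit vector $e$ we use the notation
$$\Pi=I-ee^T,\quad z=e\cdot\nu,\quad B=\Pi F,\quad
\OO_e=\{O\in\R^{n\times k}: O^TO=I,\ O^Te=0\}.$$
A frame $O\in\OO_e$ is completed to a unique rotation $\widehat O=(O,\pm e)$. Let $\|M\|_1$ be the sum of the singular values of $M$, and let $\|M\|_A=\|MA\|_1$. An $n\times k$ matrix $M$ with columns in $e^\perp$ has a polar decomposition $M=VS$ with $V\in\OO_e$ and $S=S^T\ge0$, and then $\|M\|_1=\tr S$. Along any trajectory of~\eqref{sys},
\begin{equation}\label{B}
BB^T=\Pi-(\Pi\nu)(\Pi\nu)^T,\qquad \dot BA=-\Pi\nu\,(A\omega)^T .
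\end{equation}
So the singular values of $B$ are $1,\dots,1,|z|$. Replacing the last one by $\pm1$, we get frames $O',O''\in\OO_e$ with
\begin{equation}\label{seg}
B=\tfrac{1+|z|}2\,O'+\tfrac{1-|z|}2\,O'',\qquad \operatorname{rank}(O'-O'')=1,\qquad \|B-O'\|_A\le a(1-|z|).
\end{equation}
Note also that $B\to O\in\OO_e$ implies $R\to\widehat O$.

Now take a trajectory of~\eqref{fb}. Then $\Pi\nu=Vm$ and $\dot BA=-Vmm^T$. Since $B$ is bounded, $|m|^2=1-z^2$ is integrable on $\R$. Hence $B(t)$ tends to a \emph{limit frame} $O\in\OO_e$ as $t\to+\infty$, and
\begin{equation}\label{lim}
(B(t)-O)A=V\int_t^\infty mm^T\dd t',\qquad \int_0^\infty|m|^2\dd t=\|B(0)-O\|_A .
\end{equation}

More generally, let $O\in\OO_e$ be any frame such that $(B(0)-O)A=VS(0)$ with $S(0)$ symmetric. Then $(B(t)-O)A=VS(t)$, where $\dot S=-mm^T$. Put $W=V^TO\in\Or(k)$ and $C=-WA^{-1}$. We have
\begin{equation}\label{R}
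V^TR=(W+SA^{-1},\ m),\qquad C^TC=A^{-2},\qquad |\omega|=|Cm| .
\end{equation}
Orthonormality of the rows of the first matrix is equivalent to
\begin{equation}\label{ric}
mm^T=CS+SC^T-SC^TCS .
\end{equation}
We need two situations.

\textbf{I.} $S(0)>0$. In this case put $L=\R^k$.

\textbf{II.} $O$ is the limit frame. In this case let $L$ be the span of all $m(t)$. By~\eqref{lim} and analyticity, $S(t)$ is positive definite on $L$ and vanishes on $L^\perp$. Applying~\eqref{ric} to $h\in L^\perp$ gives $SC^Th=0$. Hence $CL\subset L$, and~\eqref{ric} remains true for the restrictions of $S$ and $C$ to $L$.

In both situations we work on $L$ and put $Z=S^{-1}$, $y=Zm$. Then
\begin{equation}\label{lyap}
\dot Z=yy^T=ZC+C^TZ-C^TC .
\end{equation}
Differentiation gives $\frac{\mathrm d}{\mathrm dt}(yy^T)=yy^TC+C^Tyy^T$. Therefore
\begin{equation}\label{Z}
y(t)=\exp(tC^T)\,y(0),\qquad Z(t)=Z(0)+\int_0^tyy^T\dd t',\qquad m=Z^{-1}y .
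\end{equation}
This $Z$ is bounded on bounded intervals, so $S$ never degenerates on $L$, and~\eqref{Z} holds for all $t$.

Formula~\eqref{R} gives $k$ rows of the orthogonal matrix $U^TR$. The last row is their vector product, up to a constant sign. The matrix $U^T(Y(t)-Y(0))=\int_0^tvv^T\dd t'$ is symmetric and has trace $t$, whence
\begin{equation}\label{x}
x(t)=x(0)+\bigl(t+\tr S(t)-\tr S(0)\bigr)e-VA\bigl(F(t)-F(0)\bigr)^Te .
\end{equation}
Situation II applies to every trajectory of~\eqref{fb}. So all their coordinates are rational functions of exponential polynomials in $t$.

\begin{lem}\label{turn}
Along any trajectory of~\eqref{fb}, $\int_\R|\omega|\dd t\le k\pi$.
\end{lem}

\begin{proof}
We use situation II and work on $L$. Let $S_*=\int_\R mm^T\dd t$. Letting $t\to-\infty$ in~\eqref{ric} gives $CS_*+S_*C^T=S_*C^TCS_*$. Put
$$N=S_*^{-1/2}SS_*^{-1/2},\quad \tilde m=S_*^{-1/2}m,\quad \tilde C=S_*^{-1/2}CS_*^{1/2},\quad G=S_*^{1/2}C^TCS_*^{1/2}.$$
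Then $0<N<I$, $G=\tilde C+\tilde C^T$, and $-\dot N=\tilde m\tilde m^T=\tilde CN+N\tilde C^T-NGN$. By Rellich's theorem~\cite[Ch.~II, \S6]{K}, the analytic symmetric matrix $N(t)$ has analytic eigenvalues $\sigma_i$ with analytic orthonormal eigenvectors $h_i$. They satisfy
$$-\dot\sigma_i=(\tilde m\cdot h_i)^2=\sigma_i(1-\sigma_i)\,h_i^TGh_i .$$
Consequently,
$$|\omega|=|CS_*^{1/2}\tilde m|\le\sum_i|\tilde m\cdot h_i|\sqrt{h_i^TGh_i}=\sum_i\frac{-\dot\sigma_i}{\sqrt{\sigma_i(1-\sigma_i)}} .$$
There are at most $k$ terms, and the integral of each is at most $\pi$.
\end{proof}

\begin{lem}\label{dense}
Fix $e$ and $O\in\OO_e$. For a dense set of $R_0\in\SO(n)$ there is $V\in\OO_e$ such that the trajectory of~\eqref{fb} with $R(0)=R_0$ has limit frame $O$.
\end{lem}

\begin{proof}
The analytic function $\det(O^TB-I)$ on $\SO(n)$ does not vanish at $B=-O$. So it suffices to approximate rotations $R_0$ for which $B_0-O$ has rank $k$. The polar decomposition $(B_0-O)A=VS$ then puts us in situation I. By~\eqref{lyap}, at $t=0$ we have
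\begin{equation}\label{ly2}
ZC+C^TZ=A^{-2}+yy^T>0,\qquad Z>0 .
\end{equation}
Hence all eigenvalues of $C$ have positive real part, and~\eqref{ly2} determines $Z$ from $(W,y)$ uniquely and continuously.

Perturb $(W,y)\in\Or(k)\times\R^k$ slightly. Define $Z$ by~\eqref{ly2}, and put $S=Z^{-1}$, $m=Sy$, $V=OW^T$. Then~\eqref{ric} holds, so~\eqref{R} defines a rotation close to $R_0$ that has these data.

We can choose the perturbation so that $C$ has simple spectrum. Indeed, the discriminant of $WA^{-1}$ is analytic in $W$, so we need only one example in each component of $\Or(k)$. In an eigenbasis of $A$, take $W$ block diagonal, with plane rotations through generic angles near $\pi/2$, at most one block $(1)$, and at most one block $(-1)$. Having fixed $W$, we choose $y$ cyclic for $C^T$.

Now for every $h\ne0$ the function $h\cdot y(t)$ is a nonzero exponential polynomial whose exponents have positive real parts. By~\eqref{Z}, $h^TZ(t)h\to\infty$. If $S(+\infty)\ge0$ had a unit eigenvector $h$ with eigenvalue $\sigma>0$, then $S(t)\ge\sigma hh^T$ would give $h^TZ(t)h\le1/\sigma$. Hence $S(t)\to0$, that is, $B(t)\to O$.
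\end{proof}

\section{Expression for the distance}\label{s3}

Let $g_i=(x_i,R_i)$, $i=0,1$, and $x_1-x_0=re$ with $r>0$, $|e|=1$. Put $B_i=\Pi F_i$ and
\begin{equation}\label{Phi}
\Phi=\Phi(e,R_0,R_1)=\min_{O\in\OO_e}\bigl(\|B_0-O\|_A+\|O-B_1\|_A\bigr).
\end{equation}
A frame $O$ that attains this minimum is called \emph{optimal}. The function $\Phi$ is continuous, and $\Phi\le a+2ka\le2na$ by~\eqref{seg}. We prove that
\begin{equation}\label{main}
-\frac{4na^2}{r}\le d(g_0,g_1)-r-\Phi\le\frac{80\,n^2a^2}{r}.
\end{equation}

\textbf{I. Lower bound.} Take a minimizer of length $T$ and put $E=T-r=\int_0^T(1-uz)\dd t$. By~\eqref{B}, $\|\dot B\|_A=\sqrt{1-z^2}\,|A\omega|\le1-uz$. Therefore
\begin{equation}\label{exc}
\int_0^T\|\dot B\|_A\dd t\le E,\qquad \int_0^T(1-|z|)\dd t\le E .
\end{equation}
At some moment $1-|z|\le E/r$. By~\eqref{seg}, $B$ is then within $aE/r$ of $\OO_e$, so $\Phi\le E+2aE/r$. Hence either $E\ge\Phi$, or $E\ge\Phi-2a\Phi/r\ge\Phi-4na^2/r$.

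\textbf{II. Upper bound.} Fix any $O\in\OO_e$. We prove the bound with $\Phi$ replaced by $\Phi_O=\|B_0-O\|_A+\|O-B_1\|_A$. By continuity we may assume that $R_0$ and $R_1$ lie in the dense set of Lemma~\ref{dense}.

Follow the rotational part of the feedback trajectory from $R_0$ to $\widehat O$. Then follow the one from $R_1$ to $\widehat O$ backwards. Reparameterize this curve so that $|A\omega|=1$. By Lemma~\ref{turn}, the parameter interval has length at most $\Lambda=2\pi ka$. By~\eqref{lim}, the function $\rho=\sqrt{1-z^2}$ has integral $\Phi_O$.

Put $\varepsilon=2\Lambda/r$ and use the control $u=z/\max(\rho,\varepsilon)$. Where $\rho\ge\varepsilon$ we have $\sqrt{1+u^2}-uz=\rho$. Where $\rho<\varepsilon$ we have
$$\sqrt{1+u^2}-uz=\frac{\sqrt{1+\varepsilon^2-\rho^2}-1+\rho^2}{\varepsilon}\le\frac{\varepsilon^2+\rho^2}{2\varepsilon}\le\rho+\frac\varepsilon2 .$$
So the length of this motion is at most $X+\Phi_O+\Lambda^2/r$, where $X=\int uz\in[0,r/2]$.

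Since $|u|\rho\le1$, the missing displacement $h=re-\int u\nu$ satisfies $h\cdot e=r-X\ge r/2$ and $|\Pi h|\le\Lambda$. Thus the angle between $h$ and $e$ is at most $2\Lambda/r$, and $|h|\le r-X+\Lambda^2/r$. At the moment when $R=\widehat O$ we insert three moves: turn in place until the heading is parallel to $h$, translate by $h$, and retrace the turn. The resulting trajectory joins $g_0$ to $g_1$. Its length is at most
$$r+\Phi_O+(2\Lambda^2+4a\Lambda)/r\le r+\Phi_O+80\,n^2a^2/r .$$
This proves~\eqref{main}.

\begin{rem}
The order $1/r$ cannot be improved in general. For $n=2$ and $A=1$ we have $\Phi=2-|z_0+z_1|$, where $z_i=e\cdot\nu_i$. For the arc $[0,t]$ of the metric line $\nu=(\tanh t,\sech t)$, $x=(t-\tanh t,\,1-\sech t)$, this gives $d-r-\Phi=1/(2t)+O(t^{-2})$.
\end{rem}

\section{Rays and horofunctions}\label{s4}

\begin{lem}\label{ray}
For every ray there are a unit vector $e$ and a frame $O\in\OO_e$ such that $x(t)/t\to e$ and $R(t)\to\widehat O$. The ray satisfies~\eqref{fb} for every $V\in\OO_e$ with $\tr\bigl(V^T(B(0)-O)A\bigr)=\|B(0)-O\|_A$.
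\end{lem}

Such a $V$ always exists, by the polar decomposition.

\begin{proof}
Assume $x(0)=0$. Since $\SO(n)$ is compact, $|x(t)|\to\infty$. Choose $t_j\to\infty$ so that $e_j=x(t_j)/|x(t_j)|$ converges to some $e$. For $t\le t_j$,
$$\int_0^t(1-e_j\cdot\dot x)\dd t'\le t_j-|x(t_j)|=\Phi\bigl(e_j,R(0),R(t_j)\bigr)+o(1)$$
by~\eqref{main}. So $1-e\cdot\dot x$ is integrable, and $x(t)/t\to e$. As in~\eqref{exc}, $\|\dot B\|_A$ and $1-|z|$ are integrable too. Hence $B(t)\to O\in\OO_e$.

The right-hand side above therefore tends to $\Phi(e,R(0),\widehat O)=\|B(0)-O\|_A$. We obtain
$$\int_0^\infty(1-e\cdot\dot x)\dd t\le\|B(0)-O\|_A=-\int_0^\infty\tr(V^T\dot BA)\dd t .$$
This says that $\int_0^\infty(1-\dot f_U)\dd t\le0$ for $U=(V,e)$. By~\eqref{cal}, $v=U^T\nu$.
\end{proof}

A \emph{horofunction} is a limit of functions $d(\cdot,g_j)-\mathrm{const}_j$ with $g_j\to\infty$, taken up to an additive constant. It is a \emph{Busemann function} if the $g_j$ can be taken on one ray. Suppose that $x_j/|x_j|\to e$ and $\Pi F_j\to B_*$. By~\eqref{main}, the functions $d(\cdot,g_j)-|x_j|$ converge to
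\begin{equation}\label{horo}
(x,R)\mapsto -e\cdot x+\min_{O\in\OO_e}\bigl(\|\Pi F-O\|_A+\|O-B_*\|_A\bigr).
\end{equation}
By compactness, every horofunction has this form.

The horofunction determines the pair $(e,B_*)$. It clearly determines $e$. Its values at the points $(0,\widehat O)$ are $\|O-B_*\|_A$. Suppose that $\|O-B_*'\|_A=\|O-B_*\|_A+\kappa$ for all $O$, and take $O',O''$ from~\eqref{seg} for $B_*$. Then
$$\|O'-B_*'\|_A+\|B_*'-O''\|_A=\|O'-O''\|_A+2\kappa .$$
So $\kappa\ge0$, and $\kappa=0$ by symmetry. The Frobenius norm is strictly convex, does not exceed $\|\cdot\|_1$, and equals it on matrices of rank one. Hence $B_*'$ lies on the segment $[O',O'']$. It is at the same distance from $O'$ as $B_*$, so $B_*'=B_*$.

By Lemma~\ref{ray}, Busemann functions have $B_*\in\OO_e$. Straight motions realize all such pairs.

\section{Expression for $\Phi$ on $\SE(3)$}\label{s5}

From now on $n=3$ and $A=I$. Complete $e$ to a positive orthonormal basis in which it is the last vector, and identify $e^\perp$ and $\R^2$ with $\mathbb C$. The dot still denotes the real inner product. For a $2\times2$ matrix $M$ put
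$$w^\pm(M)=M_{11}\pm M_{22}+i(M_{21}\mp M_{12}).$$
Then $M\zeta=(w^+\zeta+w^-\bar\zeta)/2$, so $\|M\|_1=\max(|w^+|,|w^-|)$. If $R$ has Euler angles $\alpha,\beta,\gamma$ about the third, second and third axes, then $z=\cos\beta$ and
\begin{equation}\label{euler}
w^+(B)=(1+z)\exp i(\alpha+\gamma),\qquad w^-(B)=-(1-z)\exp i(\alpha-\gamma).
\end{equation}
The set $\OO_e$ consists of two circles. \emph{Forward} frames have heading $e$ and $(w^+,w^-)=(\zeta,0)$ with $|\zeta|=2$. \emph{Backward} frames have heading $-e$ and $(w^+,w^-)=(0,\zeta)$. Since $|w^\pm(B)-\zeta|\ge|w^\mp(B)|$, we get $\|B-O\|_1=|w^\pm(B)-\zeta|$ in these two cases. With $w_i^\pm=w^\pm(B_i)$, this gives
\begin{equation}\label{alh}
\Phi=\min(\Phi^+,\Phi^-),\qquad \Phi^\pm=\min_{|\zeta|=2}\bigl(|w_0^\pm-\zeta|+|\zeta-w_1^\pm|\bigr).
\end{equation}
Each $\Phi^\pm$ is the length of the shortest light path between two points with one reflection in a circular mirror. Finding this path is Alhazen's problem, which reduces to a quartic equation~\cite{FHMV}.

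Let $\nu_\perp\in\mathbb C$ represent $\Pi\nu$, and put $w=w^+(B)$. By~\eqref{B}, $\dot w=-\nu_\perp\bar\omega$. Hence for every $\tau\in\mathbb C$ with $|\tau|=1$,
\begin{equation}\label{sq}
|\omega|^2+|\nu_\perp|^2=2\tau\cdot\dot w+|\omega+\bar\tau\nu_\perp|^2,\qquad
i\tau\cdot\dot w=(\omega+\bar\tau\nu_\perp)\cdot i\bar\tau\nu_\perp .
\end{equation}
If $V$ is multiplication by $-\tau$, then $f_U=e\cdot x+\tau\cdot w$, the feedback is $\omega=-\bar\tau\nu_\perp$, and $\dot w=\tau|\nu_\perp|^2$. So $w$ moves along a chord of the mirror. The covector of this geodesic is $\mathrm df_U$, so its constants in~\eqref{geo} are
\begin{equation}\label{pc}
p=e,\qquad c=\tau\cdot iw .
\end{equation}
The isometry $x\mapsto-x$ replaces $e$ by $-e$ and exchanges forward and backward frames. It reduces the case of a reflection $V$ to the case just described.

\begin{rem}
The distance from the chord to the origin is $|c|$, which gives $\dot z^2=(1-z)^2\bigl((1+z)^2-c^2\bigr)$. So, up to a sign and a time shift, a metric line that is not straight has
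$$u_3=\tanh t\quad(c=0),\qquad\text{or}\qquad u_3=1-\frac{4-c^2}{2+|c|\cosh\bigl(t\sqrt{4-c^2}\bigr)}\quad(0<|c|<2).$$
The first formula is the elementary solution of~\cite{MP}.
\end{rem}

\begin{lem}\label{mirror}
Let $|w_0|,|w_1|<2$ and $\varphi(\vartheta)=|w_0-\zeta|+|\zeta-w_1|$, where $\zeta=2\exp i\vartheta$.
\begin{enumerate}
\item[(a)] If $|w_0|\ne|w_1|$, or if $|w_0+w_1|>|w_0|^2=|w_1|^2$, then $\varphi$ has a unique minimum point, and $\varphi''>0$ there. In the first case this point is closer to the $w_i$ of larger modulus.
\item[(b)] If $|w_0+w_1|<|w_0|^2=|w_1|^2$, then there are two minimum points, and neither is equidistant from $w_0$ and $w_1$.
\item[(c)] For fixed nonzero $|w_0|$ and $|w_1|$, the value $\min\varphi$ is a strictly increasing function of the angle $\psi\in[0,\pi]$ between $w_0$ and $w_1$. It runs from $4-|w_0|-|w_1|$ to $4-\bigl||w_0|-|w_1|\bigr|$.
\end{enumerate}
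\end{lem}

\begin{proof}
The ellipse with foci $w_0,w_1$ and major axis $\min\varphi$ lies in the closed disc of radius $2$. It touches the circle exactly at the minimum points, so these are its farthest points from the origin. The condition $\varphi''>0$ says that the two curves have different curvatures there. Equivalently, the farthest point is nondegenerate.

In its principal axes, write the ellipse as $(\alpha\cos s,\beta\sin s)$ and the origin as $(P_1,P_2)$. If $w_0=w_1$, choose the axes so that $P_1=0$. Put $\delta^2=\alpha^2-\beta^2$ and $\sigma=\sin s$. The squared distance from the origin is
$$\alpha^2+P_1^2+P_2^2-\delta^2\sigma^2-2\beta P_2\sigma-2\alpha P_1\cos s .$$
If $|w_0|\ne|w_1|$, then $P_1\ne0$. The maximum lies on the half of the ellipse where the last term equals $2\alpha|P_1|\sqrt{1-\sigma^2}$. On this half the function has negative second derivative in $\sigma$ and infinite slopes at $\sigma=\pm1$. This proves the first case of (a).

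If $|w_0|=|w_1|$, then $P_1=0$, $|w_0|^2=\delta^2+P_2^2$ and $|w_0+w_1|=2|P_2|$. Suppose that $\beta|P_2|\ge\delta^2$. Then the maximum is attained on the minor axis, so $\beta+|P_2|=2$ and $|w_0+w_1|-|w_0|^2=\beta|P_2|-\delta^2\ge0$. When this number is positive, the maximum is unique and nondegenerate. Suppose instead that $\beta|P_2|<\delta^2$. Then there are two maxima off the minor axis, and the maximal value is $4=\alpha^2|w_0|^2/\delta^2$. Using this equality, $\beta^2P_2^2<\delta^4$ becomes $2|P_2|<|w_0|^2$. This completes (a) and (b).

For (c), the angles from a minimum point $\zeta$ to $w_0$ and $w_1$ have sum at least $\psi$. Given $\psi'<\psi$, decrease these angles until their sum is $\psi'$, and place $w_0,w_1$ on opposite sides of $\zeta$. This strictly decreases $\varphi$. The value at $\psi=0$ is clear. At $\psi=\pi$ we have $P_2=0$, so the maximum is at $\sigma=0$ and $\zeta$ is collinear with $w_0,w_1$.
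\end{proof}

Put $\ell_i=|\zeta-w_i|$. If $|w_i|<2$, put also $\tau_i=(\zeta-w_i)/\ell_i$ and $q_i=\tau_i\cdot\zeta>0$. Under the hypothesis of Lemma~\ref{mirror}, direct differentiation gives
\begin{equation}\label{phi2}
\varphi''=(q_0^2/\ell_0-q_0)+(q_1^2/\ell_1-q_1).
\end{equation}

\section{The cut locus of $\SE(3)$ at infinity}\label{s6}

Let $g_0$ be the identity. Write the target $(re,R_1)$ as $(r,s)$, where $s=(e,R_1)\in S^2\times\SO(3)$. Equivalently, $s$ is a triple $(e,R_0,R_1)$ up to a common rotation. Put $z_i=e\cdot\nu_i$ and $\Cut_r=\{s:(r,s)\in\Cut\}$. Define the compact set $\Sigma=\Sigma^0\cup\Sigma^+\cup\Sigma^-$ by
\begin{equation}\label{Sigma}
\Sigma^0=\{\Phi^+=\Phi^-\},\qquad
\Sigma^\pm=\bigl\{\Phi^\pm\le\Phi^\mp,\ z_0=z_1,\ |w_0^\pm+w_1^\pm|\le(1\pm z_0)^2\bigr\}.
\end{equation}

When $|z_0|,|z_1|<1$, let $\psi^\pm\in[0,\pi]$ be the angle between $w_0^\pm$ and $w_1^\pm$. By~\eqref{euler}, the four quantities $z_0,z_1,\psi^+,\psi^-$ can be varied independently. By Lemma~\ref{mirror}(c),
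\begin{equation}\label{mono}
\Phi^\pm\text{ strictly increases with }\psi^\pm\text{ from }2\mp(z_0+z_1)\text{ to }4-|z_0-z_1| .
\end{equation}
Call $s$ \emph{regular} if $|z_0|,|z_1|<1$ and $(\psi^+,\psi^-)\ne(\pi,\pi)$.

\begin{lem}\label{mid}
Let $\gamma_j:[0,T_j]\to\SE(3)$ be minimizers to $(r_j,s_j)$, where $r_j\to\infty$ and $s_j\to s$. Suppose that $s$ is regular or has only one optimal frame. If $t_j\to\infty$ and $T_j-t_j\to\infty$, then every limit point of the rotational parts of $\gamma_j(t_j)$ is $\widehat O$ for some optimal frame $O$ of $s$.
\end{lem}

\begin{proof}
By~\eqref{main}, $T_j-r_j\to\Phi$. By~\eqref{exc}, there are moments before $t_j$ and moments after $t_j$ at which $|z|\to1$. Along a subsequence, the values of $B$ at the earlier moment, at $t_j$ and at the later moment converge to $O'\in\OO_e$, to $B_*$ and to $O''\in\OO_e$. Again by~\eqref{exc},
$$\|B_0-O'\|_1+\|O'-B_*\|_1+\|B_*-O''\|_1+\|O''-B_1\|_1\le\Phi .$$
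So $O'$ and $O''$ are optimal, and if they coincide then $B_*=O'$. It remains to show that they coincide when $s$ is regular.

If one is forward and the other backward, the sum is at least $(1\mp z_0)+2+(1\pm z_1)$. By~\eqref{mono} this exceeds $\Phi$. If both have the same type, with mirror points $\zeta'$ and $\zeta''$, the inequality forces $\zeta''$ onto the segment from $\zeta'$ to the interior point $w_1^\pm$. Hence $\zeta''=\zeta'$.
\end{proof}

\begin{lem}\label{cov}
Let geodesics $\gamma_j$ converge uniformly on an interval to a geodesic $\gamma$ with nonconstant control, all of unit speed. Then $\gamma$ has only one pair of constants $(p,c)$, and the constants of $\gamma_j$ converge to it. A geodesic with constant control is a straight motion or a rotation in place.
\end{lem}

\begin{proof}
In the moving frame,~\eqref{geo} reads $u=p\cdot\nu$, $\dot\omega=ic\,\omega-uF^Tp$. The controls of $\gamma_j$ converge weakly to the control of $\gamma$. If the pairs $(p_j,c_j)$ are unbounded, divide the integrated equations by $|(p_j,c_j)|$ and pass to a limit. We get $(\hat p,\hat c)\ne0$ with
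$$\hat p\cdot\nu=0,\qquad i\hat c\,\omega=uF^T\hat p\qquad\text{along }\gamma .$$
The difference of two pairs of constants of $\gamma$ satisfies the same equations. The vector $b=F^T\hat p$ has derivative $-(\hat p\cdot\nu)\omega=0$. If $\hat c\ne0$, then $\omega$ is $u$ times a constant vector. If $\hat c=0$, then $b\ne0$, $u=0$ and $b\cdot\omega=0$. In both cases the control is constant, a contradiction. This proves the first two assertions.

If the control is constant and $u\ne0$, then $F^Tp$ is constant. Its derivative is $-u\omega$, so $\omega=0$.
\end{proof}

\medskip
\textbf{I. Every point of $\Sigma$ is approached by cut points.} We first check that points of the following two kinds are dense in $\Sigma$:
\begin{enumerate}
\item[(1)] regular points of $\Sigma^0$;
\item[(2)] points of $\Sigma^\pm\setminus\Sigma^0$ with $|z_0|<1$ and $|w_0^\pm+w_1^\pm|<(1\pm z_0)^2$.
\end{enumerate}
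Points of kind (2) are regular, and they are dense in $\Sigma\setminus\Sigma^0$ by~\eqref{euler}. By~\eqref{mono}, points with $\psi^+=\psi^-=\pi$ are limits of points of kind (1). Finally, take $s\in\Sigma^0$ with some $|z_i|=1$, say $z_0=1$. Then $w_0^-=0$, $\Phi^+=|w_0^+-w_1^+|$ and $\Phi^-=2+|w_1^+|$. So $w_1^+$ is zero or is directed opposite to $w_0^+$. In~\eqref{euler} the argument of a vanishing $w_i^\pm$ can be chosen freely. Hence $s$ is a limit of points with $\psi^+=\psi^-=\pi$.

Take a point of kind (1) or (2), and a small closed coordinate ball $\VV$ around it that consists of regular points. For $s\in\VV$ and $R\in\SO(3)$ put
$$D(s,R)=e\cdot\nu\ \text{ for kind (1)},\qquad D(s,R)=|w^\pm(B)-w_0^\pm|-|w^\pm(B)-w_1^\pm|\ \text{ for kind (2)}.$$
If $\VV$ is small enough, $D(s,\widehat O)\ne0$ whenever $O$ is optimal for $s\in\VV$. For kind (2) this follows from Lemma~\ref{mirror}(b) and compactness.

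Moreover, $\VV$ contains a closed ball on which $D>0$ for all optimal frames, and another on which $D<0$. For kind (1),~\eqref{mono} shows that both $\psi^\pm<\pi$, and we increase one or the other. For kind (2), we make $z_0-z_1$ positive or negative and use Lemma~\ref{mirror}(a).

By Lemma~\ref{mid} and compactness, the same statements hold for all large $r$ with $\widehat O$ replaced by the rotation at the midpoint of any minimizer to $(r,s)$. Let $\VV_r^\pm$ be the set of $s\in\VV$ such that some minimizer to $(r,s)$ has $\pm D>0$ at its midpoint. These two sets are closed, they cover $\VV$, and each contains one of the two balls. Therefore
\begin{equation}\label{sep}
\text{every segment joining the two balls meets }\VV_r^+\cap\VV_r^- .
\end{equation}
A point of this intersection is reached by two different minimizers. Since minimizers are analytic, neither can be prolonged as a minimizer. Thus $\Cut_r$ meets $\VV$ for all large $r$.

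\medskip
\textbf{II. There are no distant cut points away from $\Sigma$.} Let $s\notin\Sigma$. Using $x\mapsto-x$, assume that $\Phi^+<\Phi^-$, and write $w_i=w_i^+$. Then either Lemma~\ref{mirror}(a) applies, or exactly one $w_i$ lies on the mirror and is itself the only minimum point. In both cases there is a unique optimal frame $O$. Let $\zeta$ be its mirror point.

We claim that the minimizer to $(r,s')$ is unique for all large $r$ and all $s'$ near $s$. Suppose not. Then there are different minimizers $\gamma_j,\gamma_j'$ of length $T_j$ to points $(r_j,s_j)$ with $r_j\to\infty$ and $s_j\to s$.

\emph{Step 1: the limit.} By Lemma~\ref{mid}, the rotational parts of both curves are arbitrarily close to $\widehat O$ on $[t_0,T_j-t_0]$ when $t_0$ and $j$ are large. A locally uniform limit of either sequence is a ray with $\int_0^\infty(1-e\cdot\dot x)\dd t\le\Phi$. So it has direction $e$ and limit frame $O$. By Lemma~\ref{ray}, it is the feedback trajectory $\gamma^0$ with $\tau=\tau_0$, or the straight motion if $w_0=\zeta$.

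The reversed minimizer $t\mapsto\bigl(x(T_j)-x(T_j-t),\,R(T_j-t)\bigr)$ has constants $(p,-c)$ in place of $(p,c)$. In the same way, the reversed minimizers converge to the ray $\gamma^1$ that corresponds to the segment from $w_1$ to $\zeta$. It follows that the rotational parts of $\gamma_j$ and $\gamma_j'$ become uniformly close on all of $[0,T_j]$.

At least one of the rays $\gamma^i$ is not straight. By Lemma~\ref{cov} and~\eqref{pc}, the constants of $\gamma_j$ satisfy
\begin{equation}\label{pcj}
p_j\to e,\qquad c_j\to c,\qquad c^2=4-q_i^2<4 .
\end{equation}
By~\eqref{geo}, the convergence of $\gamma_j$ at both ends is $C^1$ on bounded intervals.

Next, along $\gamma_j$ we have $|\dot\nu|^2=1-u^2\le2(1-e_j\cdot\dot x)$. The integral of $1-e_j\cdot\dot x$ over $[0,T_j]$ tends to $\Phi=\ell_0+\ell_1$, and by~\eqref{lim} the two limit rays account for all of it. Hence
\begin{equation}\label{tight}
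\lim_{t_0\to\infty}\ \limsup_{j\to\infty}\int_{t_0}^{T_j-t_0}|\dot\nu_j|^2\dd t=0 .
\end{equation}

\emph{Step 2: comparison of two headings.} Let $\nu$ solve~\eqref{geo} with unit speed. Let $\nu'=\nu+\eta$ be a uniformly close curve on the sphere, with $\eta=0$ at both ends. The signed area swept by the short arc from $\nu$ to $\nu'$ is
\begin{equation}\label{area}
\Theta=\int\frac{(\nu\times\nu')\cdot(\dot\nu+\dot\nu')}{1+\nu\cdot\nu'}\dd t
=\theta(\eta)+\frac12\int(\nu\times\eta)\cdot\dot\eta\dd t+O\bigl(\|\eta\|_\infty\|\eta\|_{H^1}^2\bigr),
\end{equation}
where $\theta(\eta)=\int(\nu\times\eta)\cdot\dot\nu\dd t$. In~\eqref{sys} the normal frame is transported parallel along the heading. By the Gauss--Bonnet formula, two frames that agree at the start differ at the end by the angle $\pm\Theta$.

Integrate by parts, and use~\eqref{geo}, the identity $2\nu\cdot\eta=-|\eta|^2$, and~\eqref{area}. For bounded $c$ this gives
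\begin{equation}\label{exp}
\int\Bigl(|\dot\nu'|^2-(p\cdot\nu')^2-|\dot\nu|^2+(p\cdot\nu)^2\Bigr)\dd t=2c\,\Theta+Q(\eta)+O\bigl(\|\eta\|_\infty\|\eta\|_{H^1}^2\bigr),
\end{equation}
where
$$Q(\eta)=\int\Bigl(|\dot\eta|^2-c\,(\nu\times\eta)\cdot\dot\eta+\mu|\eta|^2-(p\cdot\eta)^2\Bigr)\dd t .$$

Apply this to $\gamma_j$ and $\gamma_j'$. Their frames stay close and agree at both ends, so $\Theta=0$. The integral $\int(u^2+|\dot\nu|^2-2u\,p_j\cdot\nu)\dd t$ equals $T_j-2r_j\,p_j\cdot e_j$ for both curves. Hence the left-hand side of~\eqref{exp} equals $-\int(u_j'-p_j\cdot\nu_j')^2\dd t\le0$. In particular, $\nu_j'\equiv\nu_j$ would imply $u_j'\equiv u_j$, which is excluded. So we may put $\eta_j=(\nu_j'-\nu_j)/\|\nu_j'-\nu_j\|_{H^1}$. For the forms $Q_j$ and $\theta_j$ of $\gamma_j$ we get
\begin{equation}\label{neg}
\|\eta_j\|_{H^1}=1,\qquad \limsup Q_j(\eta_j)\le0 .
\end{equation}

We also need $\theta_j(\eta_j)\to0$. By~\eqref{area}, it suffices to show that $\|\nu_j'-\nu_j\|_{H^1}\to0$. Step 1 applies to both sequences, so the difference tends to zero in $C^1$ on the two end intervals. On the middle interval use~\eqref{tight} for both curves, together with the bound $|\nu-e_j|^2\le2(1-e_j\cdot\dot x)$. This bound holds because $e_j\cdot\nu>0$ there, and the integral of its right-hand side is small, as in the proof of~\eqref{tight}.

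\emph{Step 3: the form $Q$ on a limit ray.} Let $\eta\in H_0^1(0,\infty)$ be tangent to the sphere along $\gamma^i$. If $\gamma^i$ is straight, then $\theta(\eta)=0$, $\mu=1$ and $e\cdot\eta=0$. So $Q$ is positive definite, by~\eqref{pcj}.

Suppose that $\gamma^i$ is not straight, and drop the index $i$. First let $\eta$ be smooth with compact support, and put $\nu'=(\nu+\varepsilon\eta)/|\nu+\varepsilon\eta|$. Along $\nu'$ the function $w$ tends to $\zeta\exp(\pm i\Theta)$. Also $\omega'+\bar\tau\nu'_\perp=\varepsilon\chi+O(\varepsilon^2)$ in $L^2$, where
$$\chi(t)=F^T\dot\eta+\bar\tau\eta_\perp\mp i\omega\int_0^t(\nu\times\eta)\cdot\dot\nu\dd t' .$$
By the first identity in~\eqref{sq}, the left-hand side of~\eqref{exp} equals
$$\pm2(\tau\cdot i\zeta)\,\Theta-q\,\Theta^2+\varepsilon^2\|\chi\|_{L^2}^2+O(\varepsilon^3).$$
The functional $\theta$ is not zero, so the terms of first order show that the coefficient of $\Theta$ here is the same as in~\eqref{exp}. The terms of second order then give the first formula below. The second comes from linearizing the integral of the second identity in~\eqref{sq}:
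$$Q(\eta)=\|\chi\|_{L^2}^2-q\,\theta(\eta)^2,\qquad \pm q\,\theta(\eta)=\int_0^\infty\chi\cdot i\bar\tau\nu_\perp\dd t .$$
Since $\omega\in L^2$, both formulas extend by continuity to all tangent $\eta\in H_0^1$. As $\int_0^\infty|\nu_\perp|^2\dd t=\ell$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{Qi}
Q(\eta)\ge(q^2/\ell-q)\,\theta(\eta)^2 .
\end{equation}
If $\theta(\eta)=0$, then $Q(\eta)=\|\chi\|_{L^2}^2$, and this is positive unless $\eta=0$. Indeed, $\chi=0$ is a linear differential system for $F^T\eta$ and $\int_0^t(\nu\times\eta)\cdot\dot\nu\dd t'$, with zero initial data.

\emph{Step 4: contradiction.} Along a subsequence, $\eta_j(t)$ and $\eta_j(T_j-t)$ converge on bounded intervals, uniformly and weakly in $H^1$. The limits $\eta^0,\eta^1\in H_0^1(0,\infty)$ are tangent along $\gamma^0,\gamma^1$. By~\eqref{tight} and $\theta_j(\eta_j)\to0$, we have $\theta(\eta^0)^2=\theta(\eta^1)^2$.

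On $[t_0,T_j-t_0]$, for large $t_0$ and $j$, the vectors $\nu_j$, $\nu_j'$ and $p_j$ are close to $e$. So $\mu$ is close to $1$, and $|p_j\cdot\eta_j|$ is a small multiple of $|\eta_j|$. Since $|c|<2$, the integrand of $Q_j$ is at least $\kappa(|\dot\eta_j|^2+|\eta_j|^2)$ there, with a fixed $\kappa\in(0,1)$. By~\eqref{neg} and lower semicontinuity, $Q(\eta^0)+Q(\eta^1)\le0$.

If one ray is straight, then $\theta(\eta^0)=\theta(\eta^1)=0$. Otherwise the same conclusion follows from~\eqref{Qi},~\eqref{phi2} and $\varphi''>0$. By Step 3, $\eta^0=\eta^1=0$. So $\eta_j\to0$ uniformly on the two end intervals, and $\liminf Q_j(\eta_j)\ge\kappa$. This contradicts~\eqref{neg} and proves the claim.

\emph{Step 5: no cut points.} We now have an open set $\{(r,s'):r>r_0,\ s'\text{ near }s\}$ on which minimizers are unique. Straight motions end at points with $s'\in\Sigma$, so these minimizers have nonconstant controls. Assign to each point of the set the initial covector of its minimizer, multiplied by the length. This map into the six-dimensional cotangent space is injective, and it is continuous by Lemma~\ref{cov}. By invariance of domain its image is open. Hence each of these minimizers can be prolonged as a minimizer, and the set contains no cut points.

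\medskip
\textbf{III. Symmetries.} Let $\Gamma$ be generated by the inversion $g\mapsto g^{-1}$, which corresponds to time reversal, and by the conjugations by those $M\in\Or(3)$ with $M\nu_0=\pm\nu_0$. An element of $\Gamma$ can exchange two minimizers to $(r,s)$ only if it fixes this point.

Inversion replaces $z_0$ by $-z_1$, and conjugations preserve $|z_0|$. So an element that involves the inversion can fix $(r,s)$ only if $|z_0|=|z_1|$. If a conjugation fixes $(r,s)$ and $z_0\ne0$, then $M$ fixes $e$, $\nu_0$ and $\nu_1$. Then either $M=I$, or these three vectors are coplanar. By~\eqref{euler}, coplanarity forces $\psi^+=\psi^-$.

Choose $-1<z_0<z_1<0$ and $\psi^+=0$. By~\eqref{mono}, $\Phi^+=\Phi^-$ for some $\psi^-\in(0,\pi)$. This is a point of kind (1). If $\VV$ is a small ball around it, no point $(r,s)$ with $s\in\VV$ is fixed by a nontrivial element of $\Gamma$. By~\eqref{sep}, a linear projection of the set $\{(r,s):r>r_0,\ s\in\VV_r^+\cap\VV_r^-\}$ covers an open subset of $\R^5$. So this set has Hausdorff dimension at least $5$.

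\section{Conclusion}\label{s7}

Sections~\ref{s2}--\ref{s4} prove the following two theorems. They hold for problem~\eqref{sys} with any $n\ge2$ and any symmetric positive definite $A$.

\begin{teo}
For a unit-speed trajectory on $[0,\infty)$ the following conditions are equivalent:
\begin{enumerate}
\item[(a)] it is a ray;
\item[(b)] it extends to a metric line;
\item[(c)] $(A\omega,u)=U^T\nu$ for a constant matrix $U\in\Or(n)$.
\end{enumerate}
All metric lines are given in elementary functions by~\eqref{R},~\eqref{Z} and~\eqref{x}. On each of them the heading traces a spherical curve of length at most $(n-1)\pi$.
\end{teo}

\begin{teo}
If $r=|x_1-x_0|>0$, then
$$-\frac{4n\|A\|^2}{r}\le d(g_0,g_1)-r-\Phi\le\frac{80\,n^2\|A\|^2}{r},$$
where $\Phi$ is given by~\eqref{Phi}. The horofunctions are exactly the functions~\eqref{horo}, and different pairs $(e,B_*)$ give different horofunctions. The Busemann functions are those with $B_*\in\OO_e$.
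\end{teo}

Sections~\ref{s5} and~\ref{s6} prove the following theorem.

\begin{teo}
Let $n=3$ and $A=I$. Then $\Phi$ is given by the two Alhazen problems~\eqref{alh}, and the following statements hold.
\begin{enumerate}
\item[(a)] As $r\to\infty$, the sections $\Cut_r$ of the cut locus converge in the Hausdorff metric to the set $\Sigma$ defined in~\eqref{Sigma}.
\item[(b)] If $s\notin\Sigma$, then the optimal frame $O$ is unique, and so is the minimizer to $(r,s)$ for large $r$. As $r\to\infty$, its initial and reversed final arcs converge to the rays from $R_0$ and $R_1$ with direction $e$ and limit frame $O$. Between these arcs its rotational part stays close to $\widehat O$.
\item[(c)] The cut locus contains a set of Hausdorff dimension at least $5$ whose points are reached by two different minimizers and are fixed by no nontrivial element of the symmetry group $\Gamma$.
\end{enumerate}
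\end{teo}

By (c), the Maxwell sets of these symmetries do not exhaust the cut locus of $\SE(3)$, even after taking their closure. An exact synthesis at finite distance, which we leave open, will have to compare forward and backward motions directly.

\end{document}
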